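\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CC}{\mathbb{C}}

\title{A condition-free parallel approximation algorithm for mixed packing and covering semidefinite programs with Lyapunov constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
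\maketitle

\begin{abstract}
We give a parallel approximation algorithm for semidefinite programs with matrix packing constraints, diagonal covering constraints, and a constraint $\Phi(X)\le X\otimes I$ on a positive definite variable $X$, where $\Phi$ is any completely positive map. The constraints are met up to a factor $1+\ve$. For inputs of $L$ bits the parallel time is polynomial in $\log L$ and $1/\ve$. No bound on the width or on any condition number is assumed, and the solutions can be exponentially ill-conditioned. As consequences we obtain $\mathsf{NC}$ approximation schemes for the best common quadratic Lyapunov function of a set of matrices, for the scaling bound on the structured singular value, and for optimal block-diagonal preconditioning of an invertible matrix. We also show that the optimal survival rate of a quantum interaction repeated for unboundedly many rounds can be approximated in $\mathsf{PSPACE}$.
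\end{abstract}

\section{Introduction}

Parallel algorithms for semidefinite programs, such as the one behind $\mathsf{QIP}=\mathsf{PSPACE}$~\cite{JJUW10}, are usually fast only when a numerical parameter of the input, its \emph{width}, is small. Following Luby and Nisan~\cite{LN93} and Young~\cite{You01}, Jain and Yao~\cite{JY11,JY12} looked for classes of programs in which positivity makes such an assumption unnecessary. In their programs every constraint compares a positive combination of the variables with a fixed matrix. Many semidefinite programs in control, numerical linear algebra and quantum information instead compare a positive function of a matrix variable with \emph{the variable itself}. We add constraints of this kind to the problem of~\cite{JY12}.

Below, $M_n$ denotes the complex $n\times n$ matrices, $\le$ is the L\"owner order, and $X>0$ means that $X$ is positive definite. A linear map $\Phi$ is specified by its Choi matrix $J(\Phi)=\sum_{a,b}E_{ab}\otimes\Phi(E_{ab})$. It is \emph{completely positive} if $J(\Phi)\ge0$. Inputs have rational real and imaginary parts, and $L$ is their total length in bits.

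\medskip
\noindent{\bf Q1:} The input consists of a completely positive map $\Phi:M_n\to M_n\otimes M_d$, matrices $P_1,\dots,P_m\ge0$ and $P>0$ in $M_n$, non-negative diagonal $\ell\times\ell$ matrices $C_1,\dots,C_m,C$, and $\ve\in(0,1)$. Either find $x\ge0$ and $X>0$ with
\[
\sum_i x_iP_i\le X\le(1+\ve)P,\qquad \Phi(X)\le(1+\ve)\,X\otimes I,\qquad \sum_i x_iC_i\ge C,
\]
or report correctly that no $x\ge0$ and $X>0$ satisfy
\begin{equation}\label{eq:exact}
\sum_i x_iP_i\le X\le P,\qquad \Phi(X)\le X\otimes I,\qquad \sum_i x_iC_i\ge C .
\end{equation}

\begin{theorem}\label{thm:main}
{\bf Q1} can be solved deterministically in parallel time $\mathrm{poly}(\log L,1/\ve)$ with work $\mathrm{poly}(L,1/\ve)$.
\end{theorem}

Time and work mean the depth and size of uniform Boolean circuits. The case $\Phi=0$ is the problem of Jain and Yao. We call the middle constraint of~\eqref{eq:exact} the \emph{Lyapunov constraint}. Some slack in it is necessary unless $\mathsf{P}=\mathsf{NC}$ (see the appendix). On its own it gives the following optimization task.

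\medskip
\noindent{\bf Q2:} For a completely positive map $\Phi:M_n\to M_n\otimes M_d$, determine
\[
\gamma(\Phi)=\inf\{\gamma>0:\ \Phi(X)\le\gamma\,X\otimes I\ \text{ for some }X>0\}.
\]

\begin{theorem}\label{thm:gamma}
Within the bounds of Theorem~\ref{thm:main} one can decide whether $\gamma(\Phi)=0$ and, if it is not, find $X>0$ and $\gamma\le(1+\ve)\gamma(\Phi)$ with $\Phi(X)\le\gamma\,X\otimes I$.
\end{theorem}

The following standard problems~\cite{BEFB94} are special cases of {\bf Q2}, so Theorem~\ref{thm:gamma} gives an $\mathsf{NC}$ approximation scheme for each. The reductions are in the appendix.

\medskip
\noindent{\bf Q3:}
\begin{enumerate}
\item[(a)] \emph{Common quadratic Lyapunov functions.} Given $A_1,\dots,A_d$, minimize $\max_i\norm{SA_iS^{-1}}$ over invertible $S$.
\item[(b)] \emph{The scaling bound on the structured singular value}~\cite{Doy82}. Given $A$, minimize $\norm{SAS^{-1}}$ over invertible $S=\bigoplus_i S_i\otimes I_{k_i}$ with prescribed block sizes.
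\item[(c)] \emph{Optimal preconditioning.} Given an invertible $A$, minimize the condition number of $SAT^{-1}$ over invertible block-diagonal $S,T$ with prescribed block sizes.
\end{enumerate}

There is also a consequence for quantum interaction. A verifier holds a private register and a message register. In each round it applies the same circuit of Toffoli, Hadamard and $\pi/2$-phase gates, measures one qubit, and rejects on outcome $0$. Between rounds a prover with unlimited memory acts on the message register. Let $\omega_k$ be the supremum, over provers and initial joint states, of the probability of surviving $k$ rounds.

\begin{cor}\label{cor:rate}
The rate $\omega=\lim_k\omega_k^{1/k}$ exists. Given the circuit, a rational $c>0$, and $1/\ve$ in unary, the cases $\omega\le c$ and $\omega\ge(1+\ve)c$ can be distinguished in $\mathsf{PSPACE}$.
\end{cor}

The main difficulty is conditioning. Let $A$ be the cyclic shift on $\CC^{2r}$ with $r$ consecutive weights equal to $2$ and the others equal to $1/2$, and let $\Phi(X)=A^*XA$. Then $\gamma(\Phi)=1$, but every $X>0$ with $\Phi(X)\le2X$ has condition number at least $2^r$. So a running time that is logarithmic in the condition number can still be linear in the dimension. For $d=1$, as in this example, solving a linear Lyapunov equation removes the difficulty. For $d>1$ the constraint asks for a common upper bound on several matrices, and least upper bounds do not in general exist in the L\"owner order.

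Width-independent algorithms for pure packing programs appear in~\cite{JY11,PTZ16,ALO16}. The iteration bound of~\cite{JY12} relies on a monotonicity property that fails for matrices~\cite{ALO16}, and the same issue affects~\cite{JLLPT20}, as its authors note. We use neither bound. Gutoski and Wu~\cite{GW13} solve the programs of multi-round quantum interactions with additive error, in parallel time polynomial in the number of rounds. The bounds for geodesic scaling methods~\cite{BFGOWW19} are polynomial in the logarithms of condition-type parameters, and those for the fast preconditioning algorithms of~\cite{JLMSST23} are polynomial in the optimal condition number. To our knowledge, no approximation scheme of polylogarithmic depth was known for {\bf Q2}, or for any part of {\bf Q3}, without an assumption on conditioning. Our polynomials have large degree, and we make no claim about non-diagonal $C_i$.

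Several ingredients have earlier sources. The covering updates are Young's~\cite{You01}, in the form used in~\cite{JY12}. Averaging over iterations takes the place of monotonicity on the packing side, as in~\cite{PTZ16,ALO16}. The rescaling step is a form of geodesic descent~\cite{BFGOWW19}. Joining nearly consistent states by Uhlmann's theorem comes from the study of quantum interactive proofs~\cite{KW00,GW13}. Approximating a growth rate by the spectral radius of a lifted linear map is an idea of Blondel and Nesterov~\cite{BN05}. The identity $\omega=\gamma(\Phi)$ behind Corollary~\ref{cor:rate} is a form of the spectral radius formula of Shalit and Shamovich~\cite{SS25}. The main new step is the computation of a solution of the unrolled constraint that is nearly least \emph{in the L\"owner order} (Lemma~\ref{lem:least}), and its use to make the constraint linear (Lemma~\ref{lem:resolvent}).

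\section{Algorithm and analysis}

We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_F$ for the operator, trace and Frobenius norms. The symbol $\tr_2$ denotes the partial trace over the auxiliary factor, that is, the factor carrying $I$ in $X\otimes I$. The following reduction is proved in the appendix, and we assume its conditions from here on.

\begin{lemma}\label{lem:normal}
It suffices to solve {\bf Q1} with error $O(\ve)$ in place of $\ve$, for $\ve\le1/10$, under these assumptions.
\begin{enumerate}
\item[(N1)] $P=I$, $C=I$, no $P_i$ is zero, and one $P_i$ equals $I$.
\item[(N2)] $\Phi(Y)\le Y'\otimes I$ implies $Y\le Y'$.
\item[(N3)] $J(\tr_2\circ\,\Phi)>0$.
\end{enumerate}
\end{lemma}

The algorithm runs the stage in Figure~\ref{fig:one} and then the stage in Figure~\ref{fig:two}.

\subsection*{Idea of the algorithm}

Unroll the Lyapunov constraint into inequalities $\Phi(Y_{j-1})\le Y_j\otimes I$ for $j=1,\dots,H$, with $H$ about $\ve^{-1}\ln(nd/\ve)$. Partial traces solve this short system within a factor $(nd)^{O(H)}$, whatever the entries of $\Phi$ are. From there, polylogarithmically many steps reach a solution whose last matrix is below that of every other solution, up to a polynomial factor. The permitted slack $(1+\ve)^H$ absorbs that factor.

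The first stage does this on Choi matrices, so that each $Y_j$ becomes a linear function of $Y_0$. Closing the cycle is then a system of linear equations. The exponential ill-conditioning caused by long cycles is handled by exact linear algebra, which is in $\mathsf{NC}$.

The second stage uses the resulting linear map to replace {\bf Q1} by a short system without cycles. It then increases $x$ multiplicatively until the covering constraints hold.

\subsection*{Correctness analysis}

Both stages work with the following objects.

\begin{definition}
A \emph{chain} is a sequence of completely positive maps $\Theta_j:M_{n_{j-1}}\to M_{n_j}\otimes M_{d_j}$, $1\le j\le k$, with $n_k=1$. We let $D\ge2$ be an upper bound on $n_0$ and on all $n_jd_j$, and fix Stinespring forms $\Theta_j(Y)=V_j^*(Y\otimes I)V_j$. A \emph{ladder} is a sequence $Y_0,\dots,Y_k\ge0$ with $\Theta_j(Y_{j-1})\le Y_j\otimes I$ for all $j$.
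\end{definition}

Given an accuracy $\delta\in(0,1)$, set
\begin{equation}\label{eq:par}
p=\Big\lceil\frac{64k^2\ln D}{\delta^2}\Big\rceil,\qquad \tau=\frac{\delta^2}{64k},\qquad \eta=\frac{\tau}{36pk}.
\end{equation}

\begin{definition}
A \emph{scaling} is a sequence $X_0\ge0$, $X_1,\dots,X_{k-1}>0$, $X_k=1$ with every $\Theta_j(X_{j-1})\ne0$. For a scaling, define
\begin{gather*}
A_j=(X_{j-1}^{1/2}\otimes I)\,V_j\,(X_j^{-1/2}\otimes I),\qquad a_j=\big(\tr (A_j^*A_j)^p\big)^{1/p},\qquad \mu=a_1\cdots a_k,\\
\rho_j=a_j^{-p}\tr_2(A_j^*A_j)^p,\qquad \sigma_{j-1}=a_j^{-p}\tr_2(A_jA_j^*)^p .
\end{gather*}
Thus $\rho_j$ and $\sigma_j$ are density matrices in $M_{n_j}$. The scaling is \emph{balanced} if $\sum_{j=1}^{k-1}\norm{\sigma_j-\rho_j}_1\le\tau$. To \emph{rescale} means to perform, simultaneously for $1\le j<k$,
\[
X_j\leftarrow X_j^{1/2}\big(I-\eta\,\mathrm{sgn}(\sigma_j-\rho_j)\big)X_j^{1/2}.
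\]
\end{definition}

The number $a_j$ is a soft version of $\norm{A_j}^2$ and is at least as large. Hence $\Theta_j(X_{j-1})\le a_jX_j\otimes I$, and
\begin{equation}\label{eq:ladder}
Y_j=a_1\cdots a_jX_j\quad\text{is a ladder with } Y_0=X_0 \text{ and } Y_k=\mu .
\end{equation}

The \emph{initial scaling} from $X_0$ is given by $X_j=\tr_2\Theta_j(X_{j-1})$ for $1\le j<k$. For this scaling put $\lin(X_0)=\tr\Theta_k(X_{k-1})$, which is a linear function of $X_0$. We have $a_j\le\tr A_j^*A_j$, and this trace equals $n_j$ for $j<k$ and $\lin(X_0)$ for $j=k$. Taking partial traces in the definition of a ladder gives bounds in the other direction. So for the initial scaling, and for every ladder with $Y_0=X_0$,
\begin{equation}\label{eq:init}
\mu\le D^k\lin(X_0),\qquad Y_j\ge D^{-j}X_j\quad(j<k),\qquad Y_k\ge D^{-k}\lin(X_0).
\end{equation}
In both figures the initial matrices $X_1,\dots,X_{k-1}$ are positive definite, and the numbers $b_i$ in Figure~\ref{fig:two} are positive. This follows from (N1) and (N3).

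\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} $\Phi$ and $\ve$. \quad {\bf Output:} $\mathsf{infeasible}$, or a map $\cR:M_n\to M_n$ and a number $B$.
\begin{enumerate}
\item Set $D=2n^2d$ and $\delta=1/16$. Let $H$ be the least positive integer with $\lambda:=(1+\ve)^H\ge200(H+1)D^4$, and set $k=H+1$.
\item Use the chain $\Theta_1=\dots=\Theta_H=\id_{M_n}\otimes\Phi$ and $\Theta_k(Y)=\tr(K^{-1}Y)$. Start with the initial scaling from $X_0=J(\id_{M_n})$, and with $K=D^{-H}X_H$.
\item While $\mu>16n^4$:
\begin{enumerate}
\item If the scaling is not balanced, rescale.
\item Otherwise set $K\leftarrow K+Z$, with $Z$ from Lemma~\ref{lem:cert}(a).
\end{enumerate}
\item For $0\le j\le H$ define $\Lambda_j:M_n\to M_n$ by $J(\Lambda_j)=a_1\cdots a_jX_j$. Set $\cT=\id-\lambda^{-1}\Lambda_H$. If $\cT$ is singular or $\cT^{-1}(I)$ is not positive definite, return $\mathsf{infeasible}$.
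\item Return $\cR=\sum_{j=0}^{H-1}(1+\ve)^{-j}\Lambda_j\circ\cT^{-1}$ and $B=2Hn^2(8^sD^2)^H$, where $s$ is the number of rescalings made.
\end{enumerate}}
\noindent\hrulefill
\caption{First stage: making the Lyapunov constraint linear.}\label{fig:one}
\end{figure}

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} the instance of {\bf Q1}, and $\cR,B$. \quad {\bf Output:} $\mathsf{infeasible}$, or an approximate solution.
\begin{enumerate}
\item Let $G$ be the least integer with $(1+\ve)^G\ge B/\ve$. Set $k=G+2$ and $D=m+2nd$. Use the chain
\[
\Theta_1(Y)=\sum_{i=1}^mY_{ii}P_i,\qquad \Theta_2=\dots=\Theta_{G+1}=\Phi,\qquad \Theta_k(Y)=Y\oplus B^{-1}\cR(Y),
\]
where $n_0=m$, $d_1=1$ and $d_k=2n$.
\item Set $N=\lceil\ve^{-1}\ln(\ell+3)\rceil$, $R=\lceil\ln(3NmD^{2k})\rceil$, $\Gamma=13NR/\ve^2$ and $\delta=\ve/(2\Gamma)$.
\item Set $b_i=\lin(E_{ii})$ and $x_i=1/(mb_iD^k)$. Start with the initial scaling from $X_0=\diag(x)$.
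\item Write $z_r=\sum_ix_i(C_i)_{rr}$, and call row $r$ \emph{active} if $z_r<N$. While some row is active:
\begin{enumerate}
\item If the scaling is not balanced, rescale.
\item Otherwise make an \emph{increment}, as follows. With $\sigma'$ from Lemma~\ref{lem:cert}(b), set
\[
\price_i=\frac{\mu\,\sigma'_{ii}}{x_i},\qquad F=\sum_{r\text{ active}}e^{-z_r},\qquad \gain_i=\frac1F\sum_{r\text{ active}}(C_i)_{rr}\,e^{-z_r}.
\]
Multiply $x_i$ by $1+\eta$ for every $i$ with $\price_i\le e^{2\ve}\gain_i$, and set $X_0=\diag(x)$.
\item If $\lfloor\Gamma/\eta\rfloor$ increments have been made, return $\mathsf{infeasible}$.
\end{enumerate}
\item Let $(Y_j)$ be the ladder~\eqref{eq:ladder} and let $c_j=\ve(1+\ve)^{-j}$. Set $X=\sum_{j=1}^Gc_jY_j+c_{G+1}\cR(Y_{G+1})$. Return $x/N$ and $X/((1-\ve)N)$.
\end{enumerate}}
\noindent\hrulefill
\caption{Second stage: packing and covering.}\label{fig:two}
\end{figure}

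The next lemma, proved in the appendix, bounds the effect of a small change in a scaling.

\begin{lemma}\label{lem:smooth}
Let $E,E'$ be Hermitian with norm at most $\eta$. Replace $X_{j-1}$ by $X_{j-1}^{1/2}(I+E)X_{j-1}^{1/2}$ and $X_j$ by $X_j^{1/2}(I+E')X_j^{1/2}$. Then $\ln a_j$ increases by at most
\[
\tr(\sigma_{j-1}E)-\tr(\rho_jE')+18p\eta^2.
\]
Consequently, rescaling an unbalanced scaling decreases $\ln\mu$ by at least $\eta\tau/2$.
\end{lemma}

A balanced scaling yields lower bounds that hold for all ladders. To obtain them we use the following standard results~\cite[Chapter 3]{Wat18}.

\begin{fact}\label{fact}
(i) (Uhlmann; Fuchs and van de Graaf.) If unit vectors $u,w$ purify density matrices $\rho,\sigma$, then some contraction $W$ between the purifying spaces satisfies $\langle u,(I\otimes W)w\rangle\ge1-\frac12\norm{\rho-\sigma}_1$. It is obtained from a singular value decomposition.

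(ii) (Powers and St\o rmer.) For $\rho,\sigma\ge0$ we have $\norm{\rho^{1/2}-\sigma^{1/2}}_F^2\le\norm{\rho-\sigma}_1$.
\end{fact}

\begin{lemma}\label{lem:cert}
From a balanced scaling with $k\ge2$ one can compute the following.
\begin{enumerate}
\item[(a)] A matrix $\rho'\ge0$ with $\norm{\rho'-\sigma_{k-1}}_1\le\delta$ such that every ladder with $Y_0=X_0$ satisfies
\[
Z:=a_1\cdots a_{k-1}\,X_{k-1}^{1/2}\,\rho'\,X_{k-1}^{1/2}\le Y_{k-1}.
\]
\item[(b)] If $X_0>0$, a matrix $\sigma'\ge0$ with $\tr\sigma'\le1$ and $\norm{\sigma'-\sigma_0}_1\le\delta$ such that every ladder satisfies
\[
\mu\tr\big(\sigma'X_0^{-1/2}Y_0X_0^{-1/2}\big)\le Y_k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat A_j=A_j/\sqrt{a_j}$ and $|\hat A_j|=(\hat A_j^*\hat A_j)^{1/2}$. Then $\hat A_j$ is a contraction with $\tr|\hat A_j|^{2p}=1$. Define
\[
u_j=\mathrm{vec}\big(|\hat A_j|^p\big),\qquad w_j=\mathrm{vec}\big(\hat A_j|\hat A_j|^{p-1}\big),
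\]
where the column index becomes an additional auxiliary factor. These are unit vectors that purify $\rho_j$ and $\sigma_{j-1}$ respectively. Since $\hat A_j$ has rank at most $D$, convexity gives
\[
\langle w_j,(\hat A_j\otimes I)u_j\rangle=\tr|\hat A_j|^{2p+1}\ge D^{-1/(2p)}\ge1-\frac{\ln D}{2p}.
\]
By Fact~\ref{fact}(i), choose contractions $W_j$ with $\langle u_j,(I\otimes W_j)w_{j+1}\rangle\ge1-\frac12\norm{\sigma_j-\rho_j}_1$. For $h\le k$ put
\begin{align*}
T_h&=(\hat A_1\otimes I)(I\otimes W_1)(\hat A_2\otimes I)\cdots(I\otimes W_{h-1})(\hat A_h\otimes I),\\
S_h&=(V_1\otimes I)(I\otimes W_1)(V_2\otimes I)\cdots(I\otimes W_{h-1})(V_h\otimes I).
\end{align*}
If $T$ is a contraction and $\langle w,Tu\rangle\ge1-c$ for unit vectors $u,w$, then $\norm{Tu-w}$ and $\norm{T^*w-u}$ are at most $\sqrt{2c}$. Applying this to each factor of $T_h$, and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:close}
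\norm{T_hu_h-w_1},\ \norm{T_h^*w_1-u_h}\ \le\ k\sqrt{(\ln D)/p}+\sqrt{k\tau}\ \le\ \delta/4 .
\end{equation}
Each $W_j$ acts only on auxiliary factors, so the intermediate matrices $X_j^{\pm1/2}$ cancel:
\begin{equation}\label{eq:cancel}
\sqrt{a_1\cdots a_h}\;T_h=(X_0^{1/2}\otimes I)\,S_h\,(X_h^{-1/2}\otimes I).
\end{equation}
For every ladder, induction on $h$ using $W_j^*W_j\le I$ gives
\begin{equation}\label{eq:weak}
S_h^*(Y_0\otimes I)S_h\le Y_h\otimes I .
\end{equation}

For (a), take $h=k-1$, $y=T_h^*w_1$ and $\rho'=\tr_2yy^*$. By~\eqref{eq:close}, $\norm{\rho'-\rho_h}_1\le2\norm{y-u_h}\le\delta/2$, so $\norm{\rho'-\sigma_h}_1\le\delta/2+\tau\le\delta$. By~\eqref{eq:cancel}, $Z=\tr_2\tilde y\tilde y^*$ for $\tilde y=S_h^*(X_0^{1/2}\otimes I)w_1$. If $Y_0=X_0$, then $\tilde y\tilde y^*\le Y_h\otimes I$ by~\eqref{eq:weak}. Hence, for every vector $v$,
\[
v^*Zv=\max_{\norm{v'}=1}|\langle v\otimes v',\tilde y\rangle|^2\le v^*Y_hv .
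\]

For (b), take $y=T_ku_k$ and $\sigma'=\tr_2yy^*$. Then $\tr\sigma'\le1$, and $\norm{\sigma'-\sigma_0}_1\le\delta/2$ by~\eqref{eq:close}. Since $X_k=1$, equation~\eqref{eq:cancel} gives $\sqrt\mu\,(X_0^{-1/2}\otimes I)y=S_ku_k$. The left side of the inequality in (b) therefore equals $u_k^*S_k^*(Y_0\otimes I)S_ku_k$, which is at most $Y_k$ by~\eqref{eq:weak}.
\end{proof}

We now analyze the first stage. The matrix $K$ collects lower bounds, and the objective $\tr(K^{-1}Y)$ emphasizes the directions in which these bounds are still weak.

\begin{lemma}\label{lem:least}
In Figure~\ref{fig:one}, initially $\mu\le D^{2k}$, and each execution of step 3(b) at least halves $\mu$. When the loop ends, every ladder with $Y_0=J(\id)$ satisfies
\[
J(\Lambda_H)\le48kD^3\,Y_H\qquad\text{and}\qquad J(\Lambda_j)\le(8^sD^2)^H\,Y_j\quad(0\le j\le H).
\]
\end{lemma}

\begin{proof}
Initially $\lin(X_0)=n^2D^H\le D^k$, so $\mu\le D^{2k}$ by~\eqref{eq:init}.

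Consider an execution of step 3(b). Write $\alpha=a_1\cdots a_H$ and $\sigma=\sigma_H$. The operator $V_k$ is a vector with $\tr_2V_kV_k^*=K^{-1}$. Therefore $a_k=\tr(K^{-1}X_H)$ and $\mu\sigma=\alpha X_H^{1/2}K^{-1}X_H^{1/2}$. The new value of $\mu$ is $\tr M$, where
\[
M=\alpha X_H^{1/2}(K+Z)^{-1}X_H^{1/2}=\big((\mu\sigma)^{-1}+\rho'\big)^{-1}.
\]
From $M\le\mu\sigma$ we get $\tr M\le\mu$ and, as the square root is operator monotone, $M^{1/2}\le\sqrt\mu\,\sigma^{1/2}$. From $\rho'\le M^{-1}$ we get $\norm{M^{1/2}\rho'^{1/2}}\le1$. Fact~\ref{fact}(ii) gives $\norm{\sigma^{1/2}-\rho'^{1/2}}_F\le1/4$. These matrices have order $n^2$, so
\[
\tr M\le\sqrt\mu\,\tr\big(M^{1/2}\sigma^{1/2}\big)\le\sqrt\mu\,\Big(n^2+\tfrac14\sqrt{\tr M}\Big)\le n^2\sqrt\mu+\frac\mu4\le\frac\mu2 .
\]
The last step uses $\mu>16n^4$.

Rescaling also decreases $\mu$, so step 3(b) is executed at most $2k\log_2D$ times. The conditions on $Y_0,\dots,Y_H$ do not involve $K$. The initial $K$ is at most $Y_H$ by~\eqref{eq:init}, and each $Z$ is at most $Y_H$ by Lemma~\ref{lem:cert}(a). Hence $K\le(1+2k\log_2D)Y_H\le3kD\,Y_H$ throughout. At the end $\tr(K^{-1}J(\Lambda_H))=\mu\le16D^2$, and so $J(\Lambda_H)\le16D^2K\le48kD^3Y_H$.

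Finally, each $X_j$ lies between $2^{-s}$ and $2^s$ times its initial value. Thus $X_j\le2^sD^jY_j$ by~\eqref{eq:init}, and $a_j\le\tr A_j^*A_j\le4^sn^2$ for $1\le j\le H$. Multiplying these bounds gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:resolvent}
If the first stage returns $\cR$, then $\cR$ is completely positive and
\begin{equation}\label{eq:res}
\Phi(\cR(Y))\le(1+\ve)\big(\cR(Y)-Y\big)\otimes I\qquad\text{for all }Y\ge0 .
\end{equation}
If some $X>0$ satisfies $\Phi(X)\le X\otimes I$, then the first stage returns $\cR$, and $\cR(X)\le BX$ for every such $X$.
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose $\lambda^{-1}\Lambda_H(U)\le cU$ with $U>0$ and $0\le c<1$. Every Hermitian matrix lies between two multiples of $U$, so the powers of the positive map $\lambda^{-1}\Lambda_H$ decay geometrically. Then $\cT^{-1}=\sum_{i\ge0}\lambda^{-i}\Lambda_H^i$ exists and is completely positive, and $\cT^{-1}(I)\ge I$.

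If the test in step 4 is passed, then $U=\cT^{-1}(I)>0$ satisfies $\lambda^{-1}\Lambda_H(U)=U-I$. By the observation, $\cT^{-1}$ and $\cR$ are completely positive. By~\eqref{eq:ladder}, $J(\Phi\circ\Lambda_{j-1})\le J(\Lambda_j)\otimes I$. It follows that $\Phi(\Lambda_{j-1}(U))\le\Lambda_j(U)\otimes I$ for all $U\ge0$. Now take $U=\cT^{-1}(Y)$ and recall that $\Lambda_0=\id$. Then
\[
\Phi(\cR(Y))\le(1+\ve)\sum_{j=1}^H(1+\ve)^{-j}\Lambda_j(U)\otimes I=(1+\ve)\big(\cR(Y)-U+\lambda^{-1}\Lambda_H(U)\big)\otimes I,
\]
which is~\eqref{eq:res}.

Next let $X>0$ satisfy $\Phi(X)\le X\otimes I$. Put $Q=n\,(X^{-1})^{\mathsf T}\otimes X$, which is the Choi matrix of the map $U\mapsto n\tr(X^{-1}U)X$. We have $J(\id)=vv^*$ for $v=\sum_ae_a\otimes e_a$, and $v^*Q^{-1}v=1$. Hence $J(\id)\le Q$. Also $(\id\otimes\Phi)(Q)\le Q\otimes I$. So $Y_0=J(\id)$, $Y_1=\dots=Y_H=Q$, $Y_k=\tr(K^{-1}Q)$ is a ladder. Applying Lemma~\ref{lem:least} and evaluating the maps at $X$ gives
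\[
\Lambda_H(X)\le48kD^3n^2X\le\tfrac{\lambda}{2}X,\qquad \Lambda_j(X)\le n^2(8^sD^2)^HX .
\]
By the observation, the test in step 4 is passed and $\cT^{-1}(X)\le2X$. Therefore $\cR(X)\le BX$.
\end{proof}

The remaining lemmas of this subsection refer to the chain and the parameters of Figure~\ref{fig:two}.

\begin{lemma}\label{lem:unroll}
If $(x^*,X^*)$ satisfies~\eqref{eq:exact}, then $(\diag(x^*),X^*,\dots,X^*,1)$ is a ladder. Conversely, the matrix $X$ of step 5 is positive definite and satisfies
\[
(1-\ve)\sum_ix_iP_i\le X\le(1+\ve)\mu I,\qquad\Phi(X)\le(1+\ve)X\otimes I .
\]
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:exact} and $\cR(X^*)\le BX^*\le BI$.

For the second, the ladder inequalities and (N2) give
\[
0<\sum_ix_iP_i\le Y_1\le\dots\le Y_{G+1}\le\mu I,\qquad \cR(Y_{G+1})\le B\mu I.
\]
The two bounds on $X$ follow because $\sum_{j\le G}c_j=1-(1+\ve)^{-G}$ lies in $[1-\ve,1]$ and $c_{G+1}B\le\ve$. Using $c_j=(1+\ve)c_{j+1}$ and~\eqref{eq:res},
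\[
\Phi(X)\le(1+\ve)\Big(\sum_{j=2}^{G+1}c_jY_j+c_{G+1}\big(\cR(Y_{G+1})-Y_{G+1}\big)\Big)\otimes I=(1+\ve)(X-c_1Y_1)\otimes I.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
Throughout the second stage $\mu\le e^{8\ve}N\le3N$, and an increment raises $\ln\mu$ by at most $2\eta$. Any pair returned in step 5 solves {\bf Q1} with error $O(\ve)$.
\end{lemma}

\begin{proof}
Initially $\lin(X_0)=D^{-k}$, so $\mu\le1$ by~\eqref{eq:init}. Rescaling decreases $\mu$.

Consider an increment $x\leftarrow x+\Delta$ that changes the set $S$ of coordinates. Let
\[
y=\eta\sum_{i\in S}\sigma'_{ii}=\langle\price,\Delta\rangle/\mu\in[0,\eta].
\]
Only $a_1$ changes. By Lemmas~\ref{lem:smooth} and~\ref{lem:cert}(b), $\ln\mu$ increases by at most $y+\eta\delta+18p\eta^2\le2\eta$. Since $e^y\le(1+y)e^{y^2}$ and $19p\eta\le\delta$, the new value of $\mu$ is at most $e^{2\eta\delta}(\mu+\langle\price,\Delta\rangle)$. There are at most $\Gamma/\eta$ increments, and $\price_i\le e^{3\ve}\gain_i$ for $i\in S$. So at any time
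\begin{equation}\label{eq:mu}
\mu\le e^{\ve}\Big(1+e^{3\ve}\sum\langle\gain,\Delta\rangle\Big),
\end{equation}
where the sum is over the increments made so far.

An increment raises each active $z_r$ by at most $\eta N\le\ve$. Hence $\langle\gain,\Delta\rangle\le\ve$. Also, since $e^{-t}\le1-(1-\ve/2)t$ on $[0,\ve]$, the increment multiplies $F$ by at most $\exp(-(1-\ve/2)\langle\gain,\Delta\rangle)$. Initially $F\le\ell$, and $F>e^{-N}$ just before the latest increment. The sum in~\eqref{eq:mu} is therefore at most
\[
\frac{N+\ln\ell}{1-\ve/2}+\ve\le e^{2\ve}N+\ve .
\]
Using $\ve N\ge1$ we obtain $\mu\le e^\ve(e^{5\ve}+2\ve)N\le e^{8\ve}N$.

When the loop ends, $\sum_i(x_i/N)C_i\ge I$. The other constraints follow from Lemma~\ref{lem:unroll}.
\end{proof}

\begin{lemma}\label{lem:feasible}
If~\eqref{eq:exact} has a solution $(x^*,X^*)$, then neither stage returns $\mathsf{infeasible}$.
\end{lemma}

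\begin{proof}
Lemma~\ref{lem:resolvent} covers the first stage. In the second stage, at every increment,
\[
\langle\price,x^*\rangle\le1\le\langle\gain,x^*\rangle .
\]
The left inequality is Lemma~\ref{lem:cert}(b) applied to the ladder of Lemma~\ref{lem:unroll}. The right one holds because $x^*$ covers every row.

By~\eqref{eq:ladder}, \eqref{eq:init} and Lemma~\ref{lem:cost}, we always have $D^{-k}b_ix_i\le\mu\le3N$. So $x_i$ never exceeds $e^R$ times its initial value, and it is increased at most $2R/\eta$ times.

Just before an increment, $\ln F$ lies in $(-N,\ln\ell]$. Cut this range into at most $3N/\ve$ intervals of length at most $\ve$, and group the increments into \emph{phases} accordingly. Fix a phase, and let $g$ be the gain vector at its last increment. The quantities $F\cdot\gain_i$ never increase, so $\gain_i\ge e^{-\ve}g_i$ throughout the phase.

Give coordinate $i$ the weight $g_ix_i^*$. The total weight is at least $1$. A coordinate left unchanged by an increment of this phase has $\price_i>e^{2\ve}\gain_i\ge e^\ve g_i$. So the unchanged coordinates have total weight at most $e^{-\ve}\langle\price,x^*\rangle\le e^{-\ve}$. Each increment of the phase thus increases coordinates that carry at least a fraction $1-e^{-\ve}\ge\ve/2$ of the weight. By averaging, some coordinate is increased in at least a fraction $\ve/2$ of these increments.

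A phase therefore has at most $4R/(\ve\eta)$ increments. The total is at most $12NR/(\ve^2\eta)$, which is less than $\lfloor\Gamma/\eta\rfloor$.
\end{proof}

\subsection*{Running time analysis}

\begin{lemma}\label{lem:iterations}
The first stage makes $O(\ve^{-6}\ln^8(nd/\ve))$ iterations. The second makes $\mathrm{poly}(\ln(n+d+m+\ell),1/\ve)$ iterations. Neither bound depends on the entries of the input.
\end{lemma}

\begin{proof}
In the first stage $k=O(\ve^{-1}\ln(nd/\ve))$. The value of $\ln\mu$ starts at most at $2k\ln D$ and is positive inside the loop. By Lemmas~\ref{lem:smooth} and~\ref{lem:least}, each iteration decreases it by at least $\eta\tau/2=\Omega(1/(k^5\ln D))$. This gives $O(k^6\ln^2D)$ iterations.

It follows that $\ln B$ is polynomial in $\ln(nd)$ and $1/\ve$. Hence the parameters $k,N,R,\Gamma,p,1/\tau,1/\eta$ of the second stage are polynomial in $\ln(n+d+m+\ell)$ and $1/\ve$. That stage makes at most $\Gamma/\eta$ increments, which raise $\ln\mu$ by at most $2\Gamma$ in total. Initially $\mu\le1$, and always $\mu\ge D^{-k}\lin(\diag(x))\ge D^{-2k}$. So it makes at most $4(k\ln D+\Gamma)/(\eta\tau)$ rescalings.
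\end{proof}

We show in the appendix that polynomially many bits of precision suffice, and that each iteration then takes parallel time $\mathrm{poly}(\log L,1/\ve)$ and polynomial work. Together with Lemmas~\ref{lem:normal}, \ref{lem:cost}, \ref{lem:feasible} and~\ref{lem:iterations}, this proves Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $r$ be the spectral radius of the positive map $\Psi=\tr_2\circ\,\Phi$. If $X>0$ and $\Phi(X)\le\gamma X\otimes I$, then $\Psi(X)\le\gamma dX$, so $r\le\gamma d$. Conversely, for $t>r$ the matrix $X=\sum_{i\ge0}t^{-i}\Psi^i(I)$ satisfies $\Psi(X)\le tX$. Then $\tr((X^{-1}\otimes I)\Phi(X))\le nt$, so $\Phi(X)\le ntX\otimes I$. Hence $r/d\le\gamma(\Phi)\le nr$.

In particular $\gamma(\Phi)=0$ exactly when $\Psi$ is nilpotent, which can be tested in $\mathsf{NC}$. Otherwise let $q$ be a common denominator of the entries of $\Psi$. The product of the nonzero eigenvalues of $q\Psi$ is a nonzero Gaussian integer, so $r\ge1/q$. Also $\gamma(\Phi)\le\norm{\Phi(I)}$. Thus $|\ln\gamma(\Phi)|\le\mathrm{poly}(L)$.

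Apply Theorem~\ref{thm:main} to $\Phi/g$, with $P=I$ and $C=0$, in parallel for all powers $g$ of $1+\ve$ in this range. One of them lies in $(\gamma(\Phi),(1+\ve)\gamma(\Phi)]$, and its instance is feasible. So the least $g$ for which a solution is returned gives $\gamma=(1+\ve)g\le(1+\ve)^2\gamma(\Phi)$. Replacing $\ve$ by $\ve/3$ finishes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{ALO16} Z.~Allen-Zhu, Y.~T. Lee and L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA 2016. arXiv:1507.02259.
\bibitem{BN05} V.~Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.} 27, 2005.
\bibitem{Bor77} A.~Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.} 6, 1977.
\bibitem{BEFB94} S.~Boyd, L.~El Ghaoui, E.~Feron and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
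\bibitem{BFGOWW19} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter and A.~Wigderson. Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. FOCS 2019.
\bibitem{Doy82} J.~Doyle. Analysis of feedback systems with structured uncertainties. \emph{IEE Proc. D} 129, 1982.
\bibitem{GW13} G.~Gutoski and X.~Wu. Parallel approximation of min-max problems. \emph{Comput. Complexity} 22, 2013. arXiv:1011.2787.
\bibitem{JJUW10} R.~Jain, Z.~Ji, S.~Upadhyay and J.~Watrous. QIP = PSPACE. STOC 2010. arXiv:0907.4737.
\bibitem{JUW09} R.~Jain, S.~Upadhyay and J.~Watrous. Two-message quantum interactive proofs are in PSPACE. FOCS 2009. arXiv:0905.1300.
\bibitem{JY11} R.~Jain and P.~Yao. A parallel approximation algorithm for positive semidefinite programming. FOCS 2011. arXiv:1104.2502.
\bibitem{JY12} R.~Jain and P.~Yao. A parallel approximation algorithm for mixed packing and covering semidefinite programs. arXiv:1201.6090, 2012.
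\bibitem{JLLPT20} A.~Jambulapati, Y.~T. Lee, J.~Li, S.~Padmanabhan and K.~Tian. Positive semidefinite programming: mixed, parallel, and width-independent. STOC 2020. See the note in arXiv:2002.04830.
\bibitem{JLMSST23} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS 2023.
\bibitem{KW00} A.~Kitaev and J.~Watrous. Parallelization, amplification, and exponential time simulation of quantum interactive proof systems. STOC 2000.
\bibitem{LN93} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
\bibitem{PT87} C.~Papadimitriou and J.~Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12, 1987.
\bibitem{PTZ16} R.~Peng, K.~Tangwongsan and P.~Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135, revised 2016.
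\bibitem{SS25} O.~M. Shalit and E.~Shamovich. A spectral radius for matrices over an operator space. arXiv:2501.01325, 2025.
\bibitem{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{You01} N.~E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
\end{thebibliography}}

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $A=A_j$ and $a=a_j$, and omit identity tensor factors. Let $I+E''=(I+E')^{-1}$. Then $\norm{E''}\le2\eta$ and $\norm{E''+E'}\le2\eta^2$. The new value of $a^p$ is
\[
\tr\big(A^*(I+E)A(I+E'')\big)^p .
\]
Expand this in $E$ and $E''$. The constant term is $a^p$, and the linear terms sum to $pa^p(\tr(\sigma_{j-1}E)+\tr(\rho_jE''))$. There are $\binom{2p}{i}$ terms of degree $i$. Each contains $2p$ factors $A$ or $A^*$, so by H\"older's inequality for Schatten norms it has modulus at most $(2\eta)^ia^p$. As $4p\eta\le1$, the terms of degree at least two contribute at most
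\[
(e^{4p\eta}-1-4p\eta)\,a^p\le16p^2\eta^2a^p.
\]
The first claim follows from $\ln t\le t-1$. For a rescaling, summing this bound over $j$ shows that $\ln\mu$ increases by at most $-\eta\tau+18pk\eta^2=-\eta\tau/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Each modification below preserves feasibility. Also, an approximate solution of the modified instance gives one of the original, with an additional error $O(\ve)$.

\emph{The right-hand sides.} Delete the covering rows with $C_{rr}=0$ and divide the others by $C_{rr}$. If $P_i=0$, take $x_i$ large enough to satisfy every row in which it occurs, and delete it together with those rows. From an $LDL^*$ factorization of $P$, compute a rational $U$ with $(1+\ve)^{-1}I\le U^*PU\le I$. Change the variable to $U^*XU$, transform $P_i$ and $\Phi$ accordingly, and replace $U^*PU$ by $I$.

\emph{A bound on conditioning.} Let $M=1+\tr\Phi(I)$, $\theta=\ve/(nM)$ and $\xi=\theta^{2n}$. Suppose $X>0$ and $\Phi(X)\le X\otimes I$. We claim that some $X^\circ$ satisfies
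\[
\xi I\le X^\circ\le I,\qquad\Phi(X^\circ)\le(1+\ve)^2X^\circ\otimes I .
\]
Write $\Phi(Y)=V^*(Y\otimes I)V$, so that $\norm V\le M$. Choose an orthonormal basis with $X=\diag(s_1^2,\dots,s_n^2)$ and $s_1\ge\dots\ge s_n>0$. View $V$ as an $n\times n$ array of blocks $V_{ab}$. The hypothesis says that $\tilde V=[s_aV_{ab}/s_b]$ is a contraction.

Define $t_1=1$ and $t_{a+1}=t_a\max(s_{a+1}/s_a,\theta)$. The ratios $r_a=t_a/s_a$ are non-decreasing. The matrix with entries
\[
\min(r_a/r_b,\,r_b/r_a)=\min(r_a^2,r_b^2)/(r_ar_b)
\]
is a Gram matrix of unit vectors. So multiplying the blocks of $\tilde V$ by these entries gives another contraction. It agrees with $[t_aV_{ab}/t_b]$ except where $r_a>r_b$. At such a position $t_a/t_b\le\theta$, and both blocks are multiples of $V_{ab}$ with coefficients in $[0,\theta]$. The two operators therefore differ in norm by at most $n\theta M=\ve$. The claim follows with $X^\circ=\diag(t_1^2,\dots,t_n^2)$.

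\emph{The map.} Let $\zeta=\ve^2\xi/(2n)$. Replace $P_i$ by $P_i/(1+\ve)$, and replace $\Phi$ by
\[
Y\mapsto(1+\ve)^{-3}\big(\Phi(Y)+\zeta\tr(Y)I\big)\ \oplus\ Y\quad\in M_n\otimes M_{d+1}.
\]
This map satisfies (N2) and (N3). Suppose $(x,X)$ was feasible, and let $\tilde X=X+\ve X^\circ$. Then $\ve\xi I\le\tilde X\le(1+\ve)I$, so $\zeta\tr(\tilde X)I\le\ve\tilde X\otimes I$. Since $(1+\ve)^2+\ve\le(1+\ve)^3$, the pair $(x,\tilde X/(1+\ve))$ is feasible for the new instance.

Finally, add a variable with packing matrix $I$ and covering matrix $0$. The new instance has length $\mathrm{poly}(L,1/\ve)$, and it is computed by exact linear algebra and approximate scalar square roots.
\end{proof}

\paragraph{Precision.}
In this paragraph ``polynomial'' means polynomial in $L$ and $1/\ve$. Iterated products, inverses and determinants of rational matrices, and hence tests of positive definiteness, can be computed exactly in $\mathsf{NC}$. Spectral decompositions, singular value decompositions and square roots can be computed in $\mathsf{NC}$ to any polynomial number of bits; see~\cite{JUW09,JJUW10}. Parameters defined through logarithms may be rounded up.

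The state of either stage consists of the $X_j$ and, in the first stage, $K$. The initial values are rational matrices of polynomial length. An iteration changes each $X_j$ by a factor of at most $2$ in the L\"owner order. The matrix $K$ stays between its initial value and $3kD\,Y_H$, where $(Y_j)$ is the ladder~\eqref{eq:ladder} of the initial scaling. Hence there is a polynomial $q$ such that all $a_j$, and all eigenvalues of the matrices in the state, remain in $[2^{-q},2^q]$. The one exception is the fixed matrix $J(\id)$, which is never inverted.

We round the state after each iteration to a number of bits that is a sufficiently large polynomial. The quantities $A_j,a_j,\rho_j,\sigma_j,u_j,w_j$ are obtained from the state and the Choi matrices by products, inverses and roots. They can therefore be computed with exponentially small error, and rounding changes $\ln\mu$ by an exponentially small amount. The other operations are handled as follows.
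\begin{itemize}
\item The sign matrices need only be Hermitian contractions, and the $W_j$ contractions, that nearly maximize the relevant inner product. Approximate decompositions provide these.
\item Equations~\eqref{eq:cancel} and~\eqref{eq:weak} hold for all contractions $W_j$. We round $K+Z$ down in the L\"owner order, and round the prices down to non-negative numbers. The lower bounds that they certify then remain exactly valid.
\item The gains are computed to small relative error, which is possible since $e^{-z_r}\in[e^{-N},1]$ for active rows. The analysis allows either decision for a coordinate with $e^{2\ve}\gain_i<\price_i\le e^{3\ve}\gain_i$.
\item Small errors in the tests for balance and for $\mu>16n^4$ are absorbed by the spare constant factors in Lemma~\ref{lem:cert} and in the choices of $H$ and $B$.
\item When a ladder is formed by~\eqref{eq:ladder}, the $a_j$ are rounded up, so the ladder inequalities hold exactly.
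\end{itemize}
The maps $\Lambda_j$ and $\cR$, and the final output, are then computed in exact rational arithmetic. Over polynomially many iterations, the errors affect only the constants in Lemmas~\ref{lem:cost} and~\ref{lem:iterations}.

\paragraph{Reductions for Q3.}
Consider a constraint on matrices $X_i\in M_{n_i}$, $X_i>0$, of the form
\begin{equation}\label{eq:block}
\Phi_0(X_1,\dots,X_b)\le\gamma\bigoplus_iX_i\otimes I_{k_i},
\end{equation}
with $\Phi_0$ completely positive. Several such constraints can be merged into one by a direct sum. Let $n=\sum_in_i$ and $d=\sum_ik_i$, and let $U$ be the natural isometry from $\bigoplus_i\CC^{n_i}\otimes\CC^{k_i}$ into $\CC^n\otimes\CC^d$. For $X\in M_n$ with diagonal blocks $X_i$, define $\Phi(X)=U\Phi_0(X_1,\dots,X_b)U^*$.

We have $U^*(X\otimes I)U=\bigoplus_iX_i\otimes I_{k_i}$, so $\Phi(X)\le\gamma X\otimes I$ implies~\eqref{eq:block}. For block-diagonal $X$ the converse holds too, because $X\otimes I$ then commutes with $UU^*$. So minimizing $\gamma$ in~\eqref{eq:block} is an instance of {\bf Q2}.

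Now put $X=S^*S$ and $Y=T^*T$. Problem (a) is the system $A_i^*XA_i\le\gamma X$, and (b) is $A^*XA\le\gamma X$ with $X$ of the prescribed form. In both, the infimum of $\gamma$ is the square of the optimal value. Problem (c) is the system
\[
A^*XA\le\gamma Y,\qquad (A^{-1})^*YA^{-1}\le\gamma X.
\]
It says that $SAT^{-1}$ and its inverse both have norm at most $\sqrt\gamma$. Multiplying $S$ by a scalar equalizes these two norms, so the infimum of $\gamma$ is the optimal condition number.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $V$ be the verifier's unitary followed by the projection onto outcome $1$. It acts on $\CC^n\otimes\CC^d$, the private and message registers. Put $\Phi(X)=V^*(X\otimes I)V$. By purifying the prover and dilating contractions to unitaries, $\omega_k$ is the supremum of $\norm{S_k}^2$ over all contractions $W_j$ on the message register and a memory. Here $S_k$ is as in the proof of Lemma~\ref{lem:cert}, with every $V_j=V$.

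If $X>0$ and $\Phi(X)\le\gamma X\otimes I$, then the induction behind~\eqref{eq:weak} gives $S_k^*(X\otimes I)S_k\le\gamma^kX\otimes I$. Hence $\limsup_k\omega_k^{1/k}\le\gamma(\Phi)$.

For the converse we may assume $\gamma(\Phi)>0$. Take the chain consisting of $k$ copies of $\Phi$ followed by the identity map $M_n\to M_1\otimes M_n$, and start from the scaling with all $X_j=I$. The ladder~\eqref{eq:ladder} always has $Y_0=I$ and $Y_k\le\mu I$. So $X=\sum_{j<k}\mu^{-j/k}Y_j$ is positive definite and satisfies $\Phi(X)\le\mu^{1/k}X\otimes I$. Thus $\mu\ge\gamma(\Phi)^k$, and by Lemma~\ref{lem:smooth} repeated rescaling reaches a balanced scaling. For that scaling, \eqref{eq:close} and~\eqref{eq:cancel} give
\[
\omega_k\ge\norm{S_k}^2\ge\norm{S_{k+1}}^2\ge(3/4)^2\mu\ge\gamma(\Phi)^k/2.
\]
Therefore $\omega=\gamma(\Phi)$.

The matrix $J(\Phi)$ has exponentially many entries. They have rational real and imaginary parts and are computable in polynomial space. Theorem~\ref{thm:gamma} with accuracy $\ve/2$ gives polynomial-space uniform circuits of polynomial depth, and these can be evaluated in polynomial space~\cite{Bor77}.
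\end{proof}

\paragraph{Necessity of the slack.}
Deciding whether $\Phi(X)\le X\otimes I$ has a solution $X>0$ is $\mathsf P$-hard, by the construction used for Markov decision processes in~\cite{PT87}. Given a monotone circuit with $s$ nodes, introduce a positive scalar for each node and one more scalar $t$. Impose the following constraints.
\begin{itemize}
\item A true input $z$ satisfies $z\ge t$, and a false input satisfies $z\ge t/2$.
\item An OR gate $z$ with inputs $u,v$ satisfies $z\ge u$ and $z\ge v$.
\item An AND gate $z$ with inputs $u,v$ satisfies $z\ge(u+v)/2$.
\item The output node $z$ satisfies $t\ge z/(1-2^{-s})$.
\end{itemize}
This system has the form~\eqref{eq:block} with $\gamma=1$. Fix $t=1$. The least solution of the first three families of constraints equals $1$ at true nodes and is at most $1-2^{-s}$ at false nodes. So the system is solvable exactly when the output of the circuit is false.

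\end{document}
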